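# Zero duality gap in nonconvex variational problems with constant coefficient differential constraints: a converse to the Lyapunov theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex integral functionals with superlinear growth on $L^1$, subject to finitely many integral constraints and to a linear differential constraint with constant coefficients and full boundary data. The operator is any system, of any order, whose rows are linearly independent over $\mathbb R$. We prove that convexity of the image set, zero duality gap and existence of solutions each hold for all data if and only if the complex characteristic variety lies in finitely many hyperplanes with real normals. For every other operator they fail already for integrands independent of $x$. The quasi relative interior condition guarantees strong duality for all data if and only if the variety is finite. For the Laplacian in two or more variables, a gap can occur even when only one scalar inequality, satisfying the Slater condition, is dualized.

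**Key words.** Zero duality gap, strong duality, quasi relative interior, Lyapunov theorem, nonconvex variational problems, characteristic variety.

## 1 Introduction

This paper determines the constant coefficient differential constraints under which nonconvex variational problems behave like convex ones. The question comes from the work of Flores-Bazán and Mastroeni [8]. They characterize strong duality for cone constrained problems in infinite dimension, allowing cones with empty interior. In their variational application, however, the constraints take values in $\mathbb R^m$, and the Lyapunov theorem supplies the required convexity. This covers boundary conditions in one variable, which amount to finitely many integral constraints on the derivative. In several variables they usually amount to infinitely many.

Let $\Omega\subseteq\mathbb R^n$ be nonempty, bounded, open and connected. Let $B(\zeta)$ be a $k\times l$ matrix of real polynomials and $D\doteq(\partial_1,\dots,\partial_n)$. We assume throughout that the rows of $B$ are linearly independent over $\mathbb R$; otherwise a component of $B(D)u$ is redundant. Denote by $X$ the closure of $B(D)C_c^\infty(\Omega,\mathbb R^l)$ in $L^1\doteq L^1(\Omega,\mathbb R^k)$. Given $z_0\in L^1$, a closed convex cone $P\subseteq\mathbb R^m$ and the functionals
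$$f(z)\doteq\int_\Omega f_0(x,z(x))\,dx,\qquad g(z)\doteq\int_\Omega g_0(x,z(x))\,dx,$$
consider the problem
$$\mu\doteq\inf\{f(z):\ z\in L^1,\ g(z)\in-P,\ z-z_0\in X\}.\tag{1.1}$$
When $z_0=B(D)u_0$, the last constraint is the weak form of the requirement that $z=B(D)u$, with $u$ having the Cauchy data of $u_0$ on $\partial\Omega$. Its multipliers are the elements of $X^\perp$, that is, the bounded weak solutions of $B(-D)^Th=0$ in $\Omega$. The dual problem is
$$\nu\doteq\sup_{\lambda\in P^*,\ h\in X^\perp}\ \inf_{z\in L^1}\Big[f(z)+\langle\lambda,g(z)\rangle+\int_\Omega h\cdot(z-z_0)\,dx\Big],\tag{1.2}$$
where $P^*$ is the nonnegative polar cone. There is *zero duality gap* if $\mu=\nu$, and *strong duality* if, in addition, (1.2) has a solution.

Problems with finitely many constraints are treated in [7, 8]. For infinitely many, Kingman and Robertson [12] and Knowles [13] gave abstract criteria for the Lyapunov theorem, and Sagara [16] works on saturated measure spaces, which excludes Lebesgue measure. Positive results are also known for particular operators. Bressan [2] proved a Lyapunov theorem that preserves integrals along almost all lines in finitely many directions. Wave and Darboux type problems were studied in [3, 9], and radially symmetric problems for the Laplacian in [6]. To our knowledge, the class of operators for which such results hold has not been determined.

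The answer depends only on the *characteristic variety*
$$Z\doteq\{\zeta\in\mathbb C^n:\ \operatorname{rank}B(\zeta)<k\},$$
in which lower order terms are included. Call a subset of $\mathbb C^n$ *flat* if it lies in finitely many hyperplanes $\{a\cdot\zeta=c\}$ with $a\in\mathbb R^n\setminus\{0\}$ and $c\in\mathbb C$. Theorems 3.5 and 3.6 give the following classification. Here "yes" means that the property holds for all data that satisfy the measurability, continuity and growth conditions of Definition 2.1 and have $\mu$ finite.

| $Z$ | convex image set | existence | zero duality gap | strong duality under the quasi relative interior condition |
|---|---|---|---|---|
| finite | yes | yes | yes | yes |
| flat and infinite | yes | yes | yes | no |
| not flat | no | no | no | no |

The main new point is the last row. We show that, if $Z$ is not flat, a generic function with values in a suitable segment is the only function with values in that segment that has its boundary data. For a scalar operator without zero order term this gives an all-or-nothing statement. Either every continuous superlinear integrand independent of $x$ admits minimizers for all bounded $z_0$, or only the convex ones do.

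Section 2 collects notation and algebraic preliminaries. Section 3 contains the main results. Section 4 gives consequences and a comparison with earlier work. Section 5 treats the Laplacian when the differential constraint is not dualized.

## 2 Basic notations and preliminaries

We write $a\cdot\zeta\doteq\sum a_i\zeta_i$, also for complex vectors, $|A|$ for Lebesgue measure and $\chi_A$ for a characteristic function. A point $y$ of a convex set $A$ is in its quasi relative interior, $\operatorname{qri}A$, if the closed cone generated by $A-y$ is a linear subspace. For a complex measure $\kappa$ with compact support, set
$$\hat\kappa(\zeta)\doteq\int e^{-\zeta\cdot x}\,d\kappa(x).$$
Functions on $\Omega$ are extended by zero and identified with measures.

**Definition 2.1.** The data of (1.1) are *admissible* if there are $\beta\in L^1(\Omega)$, $c\geq0$ and $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(t)/t\to+\infty$ as $t\to+\infty$ such that:

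(a) $f_0:\Omega\times\mathbb R^k\to\mathbb R\cup\{+\infty\}$ is Lebesgue$\,\otimes\,$Borel measurable, lower semicontinuous in $v$, and $f_0(x,v)\geq\omega(|v|)-\beta(x)$;

(b) $g_0:\Omega\times\mathbb R^k\to\mathbb R^m$ is measurable in $x$, continuous in $v$, and $|g_0(x,v)|\leq\beta(x)+c|v|$.

The case $m=0$, with no integral constraint, is allowed.

Let $\pi:L^1\to Y\doteq L^1/X$ be the quotient map, so that $Y^*=X^\perp$, and put $G(z)\doteq(g(z),\pi(z-z_0))$. The constraints of (1.1) read $G(z)\in-(P\times\{0\})$. The Slater-type condition of [8, Theorem 3.6] becomes
$$0\in\operatorname{qri}\operatorname{co}\big[G(\operatorname{dom}f)+(P\times\{0\})\big].\tag{2.1}$$
The *image set* is
$$\mathcal E\doteq\{(f(z),G(z)):\ z\in\operatorname{dom}f\}+(\mathbb R_+\times P\times\{0\}).$$

**Proposition 2.2.** *If the data are admissible, $\mu$ is finite and $\mathcal E$ is closed and convex, then (1.1) has a solution and $\mu=\nu$.*

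*Proof.* The value function $\psi(a,y)\doteq\inf\{r:(r,a,y)\in\mathcal E\}$ is bounded below and has epigraph $\mathcal E$. Hence $\mu=\psi(0,0)$ is attained, and $\psi(0,0)=\psi^{**}(0,0)=\nu$ by the Fenchel–Moreau theorem. □

For $e\in\mathbb R^k$ define
$$Z_e\doteq\{\zeta\in\mathbb C^n:\ e\notin B(\zeta)\mathbb C^l\}.$$
This set is constructible, that is, a finite Boolean combination of algebraic sets. If $\zeta\in Z_e$, there is $\eta\in\mathbb C^k$ with $\eta^TB(\zeta)=0$ and $\eta\cdot e=1$. The function $\eta e^{-\zeta\cdot x}$ annihilates $X$. Therefore, for a scalar function $\theta$,
$$\theta e\in X\quad\Longrightarrow\quad\hat\theta=0\ \text{ on }Z_e.\tag{2.2}$$

**Lemma 2.3.** *The following assertions hold.*

(a) *If a complex polynomial $p$ vanishes on $Z$, then $BC=p^NI$ for some $N\geq1$ and some complex polynomial matrix $C$.*

(b) *If $Z$ is not flat, there are $e\in\mathbb R^k\setminus\{0\}$, $\xi\in\mathbb R^n\setminus\{0\}$ and a real polynomial vector $\gamma$ such that $Z_e$ is not flat and the homogeneous part of highest degree of $b\doteq B\gamma$ takes the value $e$ at $\xi$.*

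(c) *If $S\subseteq\mathbb C^n$ is constructible and not flat, then $\overline S$ contains an irreducible algebraic curve on which no function $a\cdot\zeta$, $a\in\mathbb R^n\setminus\{0\}$, is constant.*

*Proof.* (a) By the Nullstellensatz, a power of $p$ belongs to the ideal generated by the $k\times k$ minors of $B$. By Cramer's rule, each such minor $q$ satisfies $qI=BC_q$ for a polynomial matrix $C_q$.

(b) Let $M$ be the module generated by the columns of $B$ over $\mathbb R[\zeta]$. Suppose first that some $k\times k$ minor $q$ is nonzero, so that $q\mathbb R^k\subseteq M$. The set $Z$ is the union of the sets $Z_e$ as $e$ runs over the canonical basis, so one of these is not flat. For that $e$, take as $b$ a suitable real multiple of $qe$.

Otherwise $V\doteq\{e\in\mathbb R^k:\ qe\in M\text{ for some }q\neq0\}$ is a proper subspace of $\mathbb R^k$, and a single $q\neq0$ serves for all its elements. Since the rows of $B$ are independent over $\mathbb R$, the orthogonal projection $b'$ of some column onto $V^\perp$ is nonzero. Then $b\doteq qb'\in M$. Let $e$ be a nonzero value of its highest homogeneous part at a real point $\xi\ne0$. As $e\notin V$, the matrix $(B,e)$ has larger rank than $B$ over $\mathbb R(\zeta)$. Thus $Z_e$ contains a nonempty Zariski open subset of $\mathbb C^n$, and is not flat.

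(c) The set $\overline S$ is algebraic and has an irreducible component $V$ that is not flat. Its dimension $r$ is positive. At a smooth point $\zeta^0$ of $V$, some $r$ of the functions $\zeta_i-\zeta_i^0$ are local coordinates; call them $t_1,\dots,t_r$. Affine functions form a finite dimensional space. Hence there is $N$ such that each of them either vanishes on $V$ or has a nonzero Taylor term of degree at most $N$ in $t$.

Consider the arc in $V$ given by $t_i=s^{w_i}$, where $w_i\doteq(N+1)^{r+1}+(N+1)^i$. Monomials of degree at most $N$ become distinct powers of $s$, all lower than those coming from monomials of higher degree. So an affine function that vanishes on the arc vanishes on $V$. The arc lies in an algebraic subset of $V$ that has dimension one at $\zeta^0$. An irreducible component containing the arc is the required curve. □

We shall use two classical facts. The first is the fundamental theorem on Young measures (see [1]).

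**Theorem 2.4.** *Every uniformly integrable sequence in $L^1$ has a subsequence $(z_j)$ and a measurable family $(\varrho_x)$ of probability measures on $\mathbb R^k$ such that*
$$\int_\Omega\int\phi(x,v)\,d\varrho_x(v)\,dx\leq\liminf_j\int_\Omega\phi(x,z_j(x))\,dx$$
*for every jointly measurable $\phi$, lower semicontinuous in $v$, for which the negative parts of $\phi(\cdot,z_j)$ are uniformly integrable.*

**Lemma 2.5** (Carlson). *Let $H$ be holomorphic near $\{\operatorname{Im}\tau\geq R\}$, with $|H(\tau)|\leq Ce^{A|\tau|}$ there. If $|H(t+iR)|\leq Ce^{-\delta|t|}$ for all real $t$ and some $\delta>0$, then $H=0$.*

*Proof.* By the Phragmén–Lindelöf principle in two quadrants, $e^{iA\tau}H(\tau)$ is bounded. For a nonzero bounded holomorphic function in a half-plane, the logarithm of the boundary modulus is integrable against $dt/(1+t^2)$. The assumed decay excludes this. □

## 3 Convexity, existence and duality: main results

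We begin with the flat case.

**Lemma 3.1.** *Let $Z$ be flat and let $A\subseteq\Omega$ have positive measure. Let $w:A\to\mathbb R^k$ and $F:A\to\mathbb R^s$ be bounded and measurable. Then there is a nonzero $\theta\in L^\infty(\Omega)$, vanishing outside $A$, with $\theta w\in X$ and $\int\theta F\,dx=0$.*

*Proof.* By Lemma 2.3(a), $BC=pI$ with $p(\zeta)=\prod_{j=1}^d(a_j\cdot\zeta-c_j)$, where $d\geq1$ and the $a_j$ are real and nonzero. Choose $N$ with
$$2k\big((N+1)^d-N^d\big)+s<(N+1)^d.\tag{3.1}$$
We may assume that $A$ is relatively compact in $\Omega$. For small generic $t_1,\dots,t_d>0$, the points
$$y_\alpha\doteq\sum_j\alpha_jt_ja_j,\qquad\alpha\in\{0,\dots,N\}^d,$$
are distinct. By continuity of translations in $L^1$, the set $\bigcap_\alpha(A-y_\alpha)$ has positive measure. Take a subset $A_0$ of it, of positive measure, whose translates $A_0+y_\alpha$ are disjoint.

Let $\rho(T)\doteq\prod_j(1-e^{c_jt_j}T_j)$. Among the polynomials of degree at most $N$ in each variable $T_j$, the multiples of $\rho$ form a subspace of complex codimension $(N+1)^d-N^d$. By (3.1), for every $x\in A_0$ there is a real unit vector $(\theta_\alpha(x))$ such that
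$$\sum_\alpha\theta_\alpha(x)F(x+y_\alpha)=0,\qquad\sum_\alpha\theta_\alpha(x)w(x+y_\alpha)T^\alpha=\rho(T)\sum_{\alpha\in\{0,\dots,N-1\}^d}\gamma_\alpha(x)T^\alpha$$
for some $\gamma_\alpha(x)\in\mathbb C^k$. Gaussian elimination gives a measurable choice, and the $\gamma_\alpha$ are then bounded and measurable.

Set $\theta(x+y_\alpha)\doteq\theta_\alpha(x)$ and $\gamma(x+y_\alpha)\doteq\gamma_\alpha(x)$, both functions being zero elsewhere. Then $\int\theta F\,dx=0$ and $\theta w=\rho(T)\gamma$, where $T_j$ now acts as translation by $t_ja_j$. The measure $\kappa_j\doteq\int_0^{t_j}e^{c_jt}\delta_{ta_j}\,dt$ satisfies
$$(a_j\cdot D-c_j)\kappa_j=\delta_0-e^{c_jt_j}\delta_{t_ja_j}.$$
Consequently
$$\theta w=p(D)(\kappa_1*\dots*\kappa_d*\gamma)=B(D)u,\qquad u\doteq\operatorname{Re}\big[C(D)(\kappa_1*\dots*\kappa_d*\gamma)\big].$$
For small $t_j$, the distribution $u$ has compact support in $\Omega$. Mollifying it shows that $\theta w\in X$. □

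The next result is a Lyapunov theorem that preserves the boundary data. We derive it from Lemma 3.1 by the extreme point method of [12, 14].

**Theorem 3.2.** *Let $Z$ be flat. For $i=1,\dots,q$, let $v_i:\Omega\to\mathbb R^k$, $F_i:\Omega\to\mathbb R^s$ and $\lambda_i:\Omega\to[0,1]$ be measurable, with $\sum\lambda_i=1$ and $\sum\lambda_i(|v_i|+|F_i|)$ integrable. Then there is a measurable partition $(A_i)$ of $\Omega$ such that $\sum\chi_{A_i}(|v_i|+|F_i|)$ is integrable and*
$$\sum_i(\chi_{A_i}-\lambda_i)v_i\in X,\qquad\int_\Omega\sum_i(\chi_{A_i}-\lambda_i)F_i\,dx=0.$$

*Proof.* Suppose first that the $v_i$ and $F_i$ are bounded. Consider all weights $(\lambda_i')$, nonnegative with sum one, that satisfy the two conclusions in place of $(\chi_{A_i})$. They form a nonempty weak\* compact convex set, which has an extreme point.

If two of its components, say $\lambda_1'$ and $\lambda_2'$, exceed some $\varepsilon>0$ on a set $A$ of positive measure, apply Lemma 3.1 to $v_1-v_2$ and $F_1-F_2$. Small multiples of $\pm(\theta,-\theta,0,\dots,0)$ can then be added, contradicting extremality. Hence the $\lambda_i'$ are characteristic functions.

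In general, append $|v_i|+|F_i|$ to $F_i$ as a further component. Split $\Omega$ into countably many sets on which all the functions are bounded, and apply the first case on each. The extra component ensures that the resulting series converge in $L^1$, and $X$ is closed. □

We now turn to the opposite case. A set that is not flat determines all measures on certain compact sets of nearly full measure.

**Theorem 3.3.** *Let $S\subseteq\mathbb C^n$ be constructible and not flat. There are linearly independent real linear forms $\ell_1,\dots,\ell_n$ with the following property. If $C\subseteq\mathbb R$ is compact and nowhere dense, and $\kappa$ is a complex measure on*
$$K\doteq\{x\in\mathbb R^n:\ \ell_j(x)\in C,\ j=1,\dots,n\}$$
*with $\hat\kappa=0$ on $S$, then $\kappa=0$.*

*Proof.* Let $\Gamma\subseteq\overline S$ be the curve given by Lemma 2.3(c). By continuity, $\hat\kappa=0$ on $\Gamma$.

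*Choice of the forms.* We construct subspaces $\mathbb R^n=W_0\supset W_1\supset\dots\supset W_n=\{0\}$. Let $W_j\neq\{0\}$ be given. For $a\in W_j\setminus\{0\}$, the function $a\cdot\zeta$ is not constant on $\Gamma$, so it has a pole on the smooth compactification of $\Gamma$. A local parameter at this pole gives a holomorphic map $s\mapsto\zeta(s)\in\Gamma$, defined for large $|s|$, with
$$-\zeta(s)\cdot x=s^q\xi(x)+O(|s|^{q-1}|x|),\qquad x\in W_j.\tag{3.2}$$
Here $q\geq1$, and $\xi:W_j\to\mathbb C$ is real linear and nonzero. After rotating $s$, we may assume that $\operatorname{Re}\xi\neq0$. Let $\ell_{j+1}$ be any linear extension of $\operatorname{Re}\xi$ to $\mathbb R^n$, and put $W_{j+1}\doteq W_j\cap\ker\ell_{j+1}$.

We prove by downward induction on $j$ that $\kappa=0$ whenever $\kappa$ is carried by the intersection of $K$ with a translate of $W_j$ and $\hat\kappa=0$ on $\Gamma$. For $j=n$, the measure is a point mass and the claim is clear. Let $j<n$ and write $\ell\doteq\ell_{j+1}$.

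*Cutting the measure.* Fix $c\notin C$, and let $\kappa_-$ and $\kappa_+$ be the restrictions of $\kappa$ to $\{\ell<c\}$ and $\{\ell>c\}$. We claim that $\hat\kappa_-=0$ on $\Gamma$. A translation multiplies all transforms by a nonvanishing factor. We may therefore assume that $\kappa_\pm$ is carried by $W_j\cap\{\pm\ell\geq\delta\}$ for some $\delta>0$.

For $\operatorname{Im}\tau\geq R$, with $R$ large, put
$$H(\tau)\doteq\hat\kappa_-(\zeta(\tau^{1/q}))=-\hat\kappa_+(\zeta(\tau^{1/q})).$$
By (3.2), $H$ has exponential type. For $\tau=t+iR$, the real part of the exponent is $t\ell(x)+o(|t|)$, uniformly on the support of $\kappa$. Use the first expression for $H$ as $t\to+\infty$ and the second as $t\to-\infty$. This gives $H(t+iR)=O(e^{-\delta|t|/2})$, so $H=0$ by Lemma 2.5. Thus $\hat\kappa_-$ vanishes on an open piece of $\Gamma$, and on all of $\Gamma$ by irreducibility.

*Slicing.* The numbers $c\notin C$ are dense in $\mathbb R$. Hence, for each $\zeta\in\Gamma$, the image of the measure $e^{-\zeta\cdot x}\kappa$ under $\ell$ is zero. Disintegrate $\kappa=\int\kappa_t\,d\sigma(t)$ along the level sets of $\ell$, where $\sigma$ is the image of $|\kappa|$. For $\sigma$-almost every $t$, the transform $\hat\kappa_t$ vanishes on a countable dense subset of $\Gamma$, and so on $\Gamma$. The measure $\kappa_t$ is carried by $K$ and by a translate of $W_{j+1}$. By the induction hypothesis, $\kappa_t=0$. Therefore $\kappa=0$. □

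A measurable function $\theta:\Omega\to[-1,1]$ is called *$S$-determined* if every measurable $\theta':\Omega\to[-1,1]$ with $\hat\theta'=\hat\theta$ on $S$ equals $\theta$ almost everywhere.

**Theorem 3.4.** *Let $S$ be constructible and not flat, and let $\Sigma$ be closed with $\{-1,1\}\subseteq\Sigma\subseteq[-1,1]$. The $S$-determined functions form a residual subset of the complete metric space $L^1(\Omega,\Sigma)$. Moreover, some $S$-determined function satisfies $|\theta|<1$ almost everywhere.*

*Proof.* Let $\mathcal H$ be the real span of the real and imaginary parts of $e^{-\zeta\cdot x}$, $\zeta\in S$. By Theorem 3.3 and the Hahn–Banach theorem, $\mathcal H$ is uniformly dense in the continuous functions on each set $K$ of that theorem. Choosing as $C$ a Cantor set of nearly full measure in a large interval, we can make $|\Omega\setminus K|$ arbitrarily small.

For $\phi\in C(\overline\Omega)$ and $\varepsilon>0$, let $U(\phi,\varepsilon)$ be the set of $\theta\in L^1(\Omega,\Sigma)$ such that
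$$\int_\Omega\big(|\phi-h|-(\phi-h)\theta\big)\,dx<\varepsilon\qquad\text{for some }h\in\mathcal H.$$
This set is open. To see that it is dense, start from any $\theta$. Choose $K$ with $|\Omega\setminus K|$ small, and then $h\in\mathcal H$ with $|\phi-h|<\varepsilon/(3|\Omega|)$ on $K\cap\overline\Omega$. On $\Omega\setminus K$, redefine $\theta$ as $1$ where $\phi\geq h$ and as $-1$ elsewhere. The new function belongs to $U(\phi,\varepsilon)$.

If $\theta\in U(\phi,\varepsilon)$, $|\theta'|\leq1$ and $\hat\theta'=\hat\theta$ on $S$, then
$$\int_\Omega\phi(\theta'-\theta)\,dx=\int_\Omega(\phi-h)(\theta'-\theta)\,dx<\varepsilon.$$
So every element of $\bigcap_{i,j}U(\phi_i,1/j)$ is $S$-determined, where $(\phi_i)$ is dense in $C(\overline\Omega)$.

Finally, for $\Sigma=[-1,1]$, the sets $\{\theta:|\{|\theta|=1\}|\geq1/j\}$ are closed and have empty interior. The last assertion follows from Baire's theorem. □

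We can now prove the main theorem.

**Theorem 3.5.** *The following assertions are equivalent:*

(a) *$Z$ is flat;*

(b) *$\mathcal E$ is convex for all admissible data;*

(c) *$\mu=\nu$ for all admissible data with $\mu$ finite;*

(d) *problem (1.1) has a solution for all admissible data with $\mu$ finite.*

*If $Z$ is not flat, each of (b), (c) and (d) fails for data with $m=0$, $\mu$ finite, $z_0$ bounded and $f_0$ independent of $x$. In the case of (c), condition (2.1) can be satisfied. In the case of (d), $f_0$ can be a polynomial of degree four.*

*Proof.* Assume (a). Given $v_1,v_2\in\operatorname{dom}f$, apply Theorem 3.2 with constant weights and $F_i\doteq(f_0,g_0)(\cdot,v_i)$. This proves (b). By Proposition 2.2, (c) and (d) will follow if $\mathcal E$ is closed.

Let $(r_j,a_j,y_j)\in\mathcal E$ converge to $(r,a,y)$, and let $z_j$, $j\geq1$, be corresponding functions. The growth of $f_0$ makes $(z_j)$ uniformly integrable. Pass to a subsequence as in Theorem 2.4, and apply that theorem to $f_0$, to $|v|$, to the components of $\pm g_0$, and to $h(x)\cdot v$ with $h$ bounded. We obtain
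$$\iint f_0\,d\varrho_x\,dx\leq r,\qquad\iint g_0\,d\varrho_x\,dx=\lim_jg(z_j),\qquad z_j\rightharpoonup\int v\,d\varrho_x(v)\ \text{ in }L^1.$$
The map $\Phi(x,v)\doteq(f_0,g_0,v,|f_0|+|g_0|+|v|)$ is integrable for $d\varrho_x\,dx$. In finite dimension, the mean of a probability measure lies in the convex hull of any set carrying it. Carathéodory's theorem and Aumann's measurable selection theorem [5, Chapter III] therefore give finitely many measurable $v_i$ and weights $\lambda_i$ with $f_0(\cdot,v_i)$ finite and
$$\int\Phi(x,v)\,d\varrho_x(v)=\sum_i\lambda_i(x)\Phi(x,v_i(x))\qquad\text{a.e.}$$
Theorem 3.2 yields $z\in L^1$ with $f(z)\leq r$, $g(z)=\lim g(z_j)$ and $\pi(z-z_0)=y$. Since $P$ is closed, $(r,a,y)\in\mathcal E$.

Assume now that $Z$ is not flat. Take $e$, $b$, $\xi$ from Lemma 2.3(b), and let $m=0$. By (2.2), a $Z_e$-determined function $\theta$ has the property
$$|\theta'|\leq1,\quad(\theta'-\theta)e\in X\quad\Longrightarrow\quad\theta'=\theta.\tag{3.3}$$

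*Failure of (b).* Let $f_0$ be zero at $\pm e$ and $+\infty$ elsewhere, and let $z_0\doteq e$. Theorem 3.4 with $\Sigma=\{-1,0,1\}$ gives a determined $\theta$ that vanishes on a set of positive measure. It is the average of two functions with values $\pm1$. By (3.3), no function with values $\pm e$ lies in $\theta e+X$. Hence $\mathcal E$ is not convex.

*Failure of (c).* Take a determined $\theta$ with $|\theta|<1$ a.e., and let $z_0\doteq\theta e$. Put $f_0(se)\doteq1-s^2$ for $|s|\leq1$, and $f_0\doteq+\infty$ elsewhere. The set $\operatorname{dom}f-z_0$ is convex, and the cone it generates is dense in $L^1(\Omega)e$. So (2.1) holds. By (3.3),
$$\mu=\int_\Omega(1-\theta^2)\,dx>0.$$
On the other hand, for any $h$, a suitable $z$ with values $\pm e$ gives the Lagrangian the value $\int(-|h\cdot e|-\theta\,h\cdot e)\,dx\leq0$. Thus $\nu\leq0<\mu$.

*Failure of (d).* We first show that, for every measurable $\theta:\Omega\to[-1,1]$ and every continuous $\varphi\geq0$ with $\varphi(\pm e)=0$,
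$$\inf_{z\in\theta e+X}\int_\Omega\varphi(z)\,dx=0.\tag{3.4}$$
Let $d$ be the degree of $b$ and let $\delta>0$. Choose finitely many disjoint open cubes $Q_i\subseteq\Omega$ and constants $|c_i|<1$ with
$$\Big|\Omega\setminus\bigcup_iQ_i\Big|<\delta,\qquad\sum_i\int_{Q_i}|\theta-c_i|\,dx<\delta.$$
Take smooth periodic functions $W_i$ with $|c_i+W_i^{(d)}|\leq1$, equality holding outside a fraction $\delta$ of the period. Take $\phi_i\in C_c^\infty(Q_i,[0,1])$ equal to one outside a fraction $\delta$ of $Q_i$. Then
$$w_j\doteq b(D)\Big[j^{-d}\sum_i\phi_i(x)W_i(j\xi\cdot x)\Big]=\sum_i\phi_i(x)W_i^{(d)}(j\xi\cdot x)\,e+O(1/j)$$
uniformly in $x$, and $w_j\in X$. For large $j$, the function $\theta e+w_j$ is bounded by $3|e|+1$, and its distance to $\{\pm e\}$ has integral $O(\delta)$. This proves (3.4).

Now take $z_0=\theta e$ as in the failure of (c), and $f_0(v)\doteq|v-e|^2|v+e|^2$. Then $\mu=0$. A solution would take only the values $\pm e$, contrary to (3.3). □

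Attainment in the dual problem requires more than flatness.

**Theorem 3.6.** *The following assertions are equivalent:*

(a) *$Z$ is finite;*

(b) *strong duality holds for all admissible data that satisfy (2.1) and have $\mu$ finite.*

*Proof.* Assume (a). For each $j$, Lemma 2.3(a) gives a nonzero polynomial $p_j$ in the variable $\zeta_j$ alone with $BC_j=p_jI$. Hence $p_j(-\partial_j)h=0$ for all $h\in X^\perp$ and all $j$. As $\Omega$ is connected, $X^\perp$ and $Y$ are finite dimensional.

Finite sets are flat, so the value function $\psi$ is convex by Theorem 3.5. It is bounded below, and (2.1) says that the origin is in the relative interior of its domain. It therefore has a subgradient there. The opposite of this subgradient solves (1.2), with value $\mu$.

Suppose that $Z$ is infinite. The exponential solutions show that $X^\perp$ is infinite dimensional. By Grothendieck's theorem [15, Theorem 5.2], a closed subspace of $L^1$ contained in $L^\infty$ is finite dimensional. Hence some $h_0$ belongs to the $L^1$-closure of $X^\perp$ but not to $X^\perp$.

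Take $m=0$ and $z_0=0$. Let $f_0(x,v)\doteq h_0(x)\cdot v$ for $|v|\leq1$, and $f_0\doteq+\infty$ otherwise. Condition (2.1) holds because $\operatorname{dom}f$ is convex and symmetric. Since $h_0$ annihilates the bounded elements of $X$, we have $\mu=0$. But for every $h\in X^\perp$ the infimum in (1.2) equals $-\int|h_0+h|\,dx<0$. □

## 4 Some consequences and comparison with earlier results

For a scalar operator $q(D)\neq0$, the variety $Z=\{q=0\}$ is flat exactly when $q$ is a constant multiple of a product of factors $a\cdot\zeta-c$, with $a$ real and nonzero. In that case Theorem 3.5 applies to every admissible integrand. In the remaining case convexity is necessary, in the following sense.

**Corollary 4.1.** *Let $k=l=1$ and $m=0$, and suppose that $q\doteq B$ is not such a product. Let $f_0(x,v)=\varphi(v)$.*

(a) *Let $\varphi$ be finite and continuous on $[-1,1]$ and $+\infty$ elsewhere. Then $\mu=\nu$ for all $z_0$ with $|z_0|\leq1$ if and only if $\varphi$ is convex.*

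(b) *Let $q(0)=0$, and let $\varphi:\mathbb R\to\mathbb R$ be continuous and superlinear. Then (1.1) has a solution for all bounded $z_0$ if and only if $\varphi$ is convex.*

*Proof.* If $\varphi$ is convex, then $\mathcal E$ is convex, and it is closed by weak compactness and lower semicontinuity. Proposition 2.2 applies. Otherwise, choose $s_0$ with $\varphi(s_0)>\varphi^{**}(s_0)$.

(a) By Theorem 3.4, there is a $Z$-determined $z_0$ so close to the constant $s_0$ that $\int\varphi^{**}(z_0)\,dx<\int\varphi(z_0)\,dx=\mu$. Minimizing the Lagrangian pointwise gives $\nu\leq\int\varphi^{**}(z_0)\,dx$.

(b) Since $q(0)=0$, the integral of an affine function of $z$ is constant on $z_0+X$. Subtract from $\varphi$ an affine function supporting $\varphi^{**}$ at $s_0$. Then $\varphi\geq0$ and $\varphi(s_0)>0$. By superlinearity, $s_0$ lies in the convex hull of the compact set $\{\varphi=0\}$. After an affine change of the variable $v$, this hull is $[-1,1]$.

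Choose a $Z$-determined $z_0$ close to $s_0$, so that $\int\varphi(z_0)\,dx>0$. By (3.4), $\mu=0$. A solution would take values in $\{\varphi=0\}\subseteq[-1,1]$ and hence equal $z_0$, a contradiction. □

**Example 4.2.** The three classes contain the following operators.

(a) $Z$ is finite for nonzero scalar ordinary differential operators and for the divergence.

(b) $Z$ is flat and infinite for $\partial_t^2-\partial_x^2$ and, when $n\geq2$, for products of directional derivatives.

(c) $Z$ is not flat for the heat operator, for the wave operator in two or more space variables and, when $n\geq2$, for the gradient, the Laplacian and its powers.

Lower order terms matter. The operator $\partial_x\partial_y+a\partial_x+b\partial_y+c$ is in the second class if $c=ab$, and in the third otherwise.

**Corollary 4.3.** *Let $n\geq2$. For a residual set of densities $\rho\in L^1(\Omega,[0,1])$, no other density in $L^1(\Omega,[0,1])$ has the same Newtonian potential near infinity (logarithmic potential if $n=2$).*

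*Proof.* Two densities with the same potential near infinity have equal integrals against all entire harmonic functions. These include $e^{-\zeta\cdot x}$ with $\zeta\cdot\zeta=0$. Apply Theorem 3.4 to $2\rho-1$. □

**Remark 4.4. (The quasi relative interior condition)** With finitely many constraints, a relative interior condition gives strong duality without convexity [8, Corollary 5.5]. By Theorem 3.6, this extends to (1.1) only when the differential constraint is itself finite dimensional. In the other cases, the additional separation condition of [8, Theorem 3.6] cannot be omitted. If $Z$ is not flat, (2.1) does not even give zero duality gap.

**Remark 4.5. (Lyapunov type theorems)** The conclusion of Lemma 3.1 is the thinness condition of [12, 13]. For products of directional derivatives, Theorem 3.2 is of the same type as the results of [2, 3, 10], and finite configurations with vanishing line sums are familiar from tomography. Thus the sufficiency in Theorem 3.5 extends known ideas to systems. The necessity shows that there are no further constant coefficient examples.

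**Remark 4.6. (Approximation by solutions)** By the first step in the proof of Theorem 3.4, exponentials with frequencies in an algebraic set that is not flat span a space that is dense in measure. For holomorphic functions of one variable this follows from Runge's theorem. The cutting step in Theorem 3.3 is related to John's theorem on solutions of a single equation with bounded support in a slab [11]. Our argument needs only a curve in the variety, so it also covers overdetermined adjoint systems. See [4] for the function theory behind Lemma 2.5.

## 5 A duality gap for the Laplacian with one integral constraint

One may keep the differential constraint and dualize only $g$. The dual value is then
$$\nu_0\doteq\sup_{\lambda\in P^*}\ \inf_{z\in z_0+X}\,[f(z)+\langle\lambda,g(z)\rangle],\qquad\nu\leq\nu_0\leq\mu.$$
If $Z$ is flat and the data are admissible, $\psi(\cdot,0)$ is convex by Theorem 3.5. So $\nu_0=\mu$, with attainment, whenever the origin is in the relative interior of its domain. The counterexamples of Section 3 have $m=0$ and say nothing about $\nu_0$. We show that this weaker form of duality also fails for the Laplacian. We do not classify the operators for which it holds.

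**Theorem 5.1.** *Let $n\geq2$ and $B(D)=\Delta$. There is $w\in X\setminus\{0\}$ such that $\theta w\in X$, with $\theta\in L^\infty(\Omega)$, only if $\theta w$ is a constant multiple of $w$. Consequently, there are admissible data with $m=1$, $P=\mathbb R_+$ and $z_0=0$ such that $0\in\operatorname{dom}f$, $g(0)<0$ and $\nu_0<\mu$.*

Write $U_r$ for the open ball of radius $r$ about the origin. After a translation and a dilation, $\overline U_2\subseteq\Omega$. Let $\mathcal N$ be the space of signed measures on $\overline U_2$ that annihilate the harmonic polynomials. Their potentials vanish outside $\overline U_2$. Let $d$ be the bounded Lipschitz distance between measures on $\overline U_2$. It metrizes weak\* convergence on bounded sets and is dominated by the total variation norm $\|\cdot\|$.

For a measure $\kappa$ with compact support in $U_r$, $r<2$, denote by $\Pi_r\kappa$ the integral of the Poisson kernel of $U_r$ against $\kappa$. It is a real analytic function on $\partial U_r$. If $\sigma$ is surface measure, then $(\Pi_r\kappa)\sigma$ is the unique measure on $\partial U_r$ that differs from $\kappa$ by an element of $\mathcal N$.

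A *dust* is a bounded measurable function vanishing outside a set $C^n$, with $C\subseteq\mathbb R$ compact and nowhere dense. Finite sums of dusts are dusts. No nonzero dust belongs to $\mathcal N$. Indeed, its potential would be continuous and would vanish on the complement of $C^n$, which is connected and dense.

**Lemma 5.2.** *Let $v\neq0$ be a dust with compact support in $U_r$, $r<2$, and let $\delta>0$. There are $\varepsilon>0$ and a singular measure $\tau$ on $\overline U_r$ such that:*

(a) *$v+\tau\in\mathcal N$ and $\|\tau\|\leq2\|\Pi_rv\|_{L^1}$;*

(b) *if $\kappa\in L^1(U_2)$, $d(|\kappa|,|\tau|)<\varepsilon$, $|\theta|\leq1$ and $\theta(v+\kappa)\in\mathcal N$, then $d(\theta v,cv)<\delta$ for some $c\in[-1,1]$.*

*Proof.* To simplify the formulas take $r=1$. The function $b\doteq\Pi_1v$ is not zero. Changing the sign of $v$ if necessary, choose an open spherical cap $V$ with $b>0$ on $\overline V$. The set
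$$\Theta\doteq\{\theta\in L^\infty(U_2):\ |\theta|\leq1,\ d(\theta v,cv)\geq\delta\text{ for all }|c|\leq1\}$$
is weak\* compact. The map $\theta\mapsto q_\theta\doteq\Pi_1(\theta v)/b$ is continuous from $\Theta$ to $C^2(\overline V)$.

No $q_\theta$ with $\theta\in\Theta$ is constant on $V$. If it were equal to $c$, analyticity would give $(\theta-c)v\in\mathcal N$, and hence $\theta v=cv$. By compactness, there are distinct points $\xi_1,\dots,\xi_N\in V$ and $\eta>0$ with
$$\max_i|\nabla q_\theta(\xi_i)|\geq\eta\qquad\text{for all }\theta\in\Theta.\tag{5.1}$$

For small $t>0$, put $x_i\doteq(1-t)\xi_i$ and
$$k_i(\xi)\doteq\frac{2b(\xi_i)\,t^n}{|\xi-x_i|^n}.$$
Then $k_i=\Pi_1(s_i\delta_{x_i})$ with $s_i=O(t^{n-1})$. The measure
$$\tau\doteq-\sum_is_i\delta_{x_i}-\Big(b-\sum_ik_i\Big)\sigma$$
satisfies (a) for small $t$. We claim that, for small $t$,
$$\text{there are no }\theta\in\Theta\text{ and }\tau'\text{ with }|\tau'|\leq|\tau|\text{ and }\theta v+\tau'\in\mathcal N.\tag{5.2}$$

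Suppose such a pair exists. Write $\tau'=-\sum\theta_is_i\delta_{x_i}-\phi\sigma$, with $|\theta_i|\leq1$ and $|\phi|\leq|b-\sum k_i|$ a.e. By uniqueness, $\phi=\Pi_1(\theta v)-\sum\theta_ik_i$. This function is continuous, so it vanishes at every zero of $b-\sum k_i$.

Fix $i$ and a great circle through $\xi_i$. At signed arc length $ts$ from $\xi_i$, the function $b-\sum_jk_j$ tends, as $t\to0$, to
$$b(\xi_i)\big(1-2(1+s^2)^{-n/2}\big),$$
uniformly for $|s|\leq2$ and in the choice of the circle. The limit is negative near $s=0$ and positive at $s=\pm2$. So there are zeros $\xi^\pm$ on the two sides of $\xi_i$, at distances comparable to $t$. At these points
$$\Pi_1(\theta v)-\theta_ib=\sum_{j\neq i}(\theta_j-\theta_i)k_j=O(t^n).$$
Hence $q_\theta(\xi^+)-q_\theta(\xi^-)=O(t^n)$. Since $n\geq2$ and the $q_\theta$ are bounded in $C^2$, we get $\nabla q_\theta(\xi_i)=O(t)$, uniformly in $\theta$. For small $t$ this contradicts (5.1), and (5.2) follows.

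If (b) failed for every $\varepsilon$, there would be $\theta_j\in\Theta$ and $\kappa_j$ with $d(|\kappa_j|,|\tau|)\to0$ and $\theta_j(v+\kappa_j)\in\mathcal N$. A weak\* cluster point of $(\theta_j,\theta_j\kappa_j)$ would contradict (5.2). □

*Proof of Theorem 5.1.* Fix radii $0<r_1<r_2<\dots<2$ and a nonzero dust $w_1$ with compact support in $U_{r_1}$. Suppose that $v_j\doteq w_1+\dots+w_j$ is a nonzero dust with compact support in $U_{r_j}$. Lemma 5.2, with $\delta=1/j$, gives $\tau_j$ and $\varepsilon_j$. Since $\tau_j$ is singular, $v_j+\tau_j\neq0$. We may assume that $\varepsilon_j<d(v_j+\tau_j,0)$ and that $(\varepsilon_j)$ is decreasing.

Mollify $\tau_j$ and restrict the result to a set $C^n$ carrying nearly all its mass. Since $\Pi_{r_{j+1}}(v_j+\tau_j)=0$, this gives a dust $w_{j+1}$ with compact support in $U_{r_{j+1}}$ such that
$$\|w_{j+1}\|\leq\|\tau_j\|,\qquad d(w_{j+1},\tau_j)+d(|w_{j+1}|,|\tau_j|)<\frac{\varepsilon_j}2,\qquad\|\Pi_{r_{j+1}}v_{j+1}\|_{L^1}\leq2^{-j-3}\varepsilon_j.$$
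In particular $v_{j+1}\neq0$, and the construction continues. By Lemma 5.2(a), $\|w_{j+2}\|\leq2^{-j-2}\varepsilon_j$. Therefore
$$\sum_{i\geq j+2}\|w_i\|\leq\frac{\varepsilon_j}4.$$
So $w\doteq\sum_jw_j$ converges in $L^1$, and it belongs to $\mathcal N$ because $\|\Pi_{r_j}v_j\|_{L^1}\to0$. It is nonzero because $d(w,v_1+\tau_1)<\varepsilon_1$. Its potential is supported in $\overline U_2\subseteq\Omega$, so mollification gives $w\in X$.

Let $|\theta|\leq1$ and $\theta w\in X$. Then $\theta w\in\mathcal N$. The remainder $\kappa_j\doteq w-v_j$ satisfies $d(|\kappa_j|,|\tau_j|)<\varepsilon_j$. By Lemma 5.2(b), $d(\theta v_j,c_jv_j)<1/j$ for some $|c_j|\leq1$. Passing to a subsequence, we obtain $\theta w=cw$.

Finally, normalize $\|w\|=1$ and set
$$f_0(x,v)\doteq\begin{cases}-|v|&\text{if }v\in\{0,w(x)\},\\+\infty&\text{otherwise,}\end{cases}\qquad g_0(x,v)\doteq|v|-\frac1{2|\Omega|}.$$
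These data are admissible, because $\omega(|w|)$ is integrable for some superlinear $\omega$. By the first part, $X\cap\operatorname{dom}f=\{0,w\}$. At these two points $(f,g)$ equals $(0,-\frac12)$ and $(-1,\frac12)$. Hence $\mu=0$, whereas
$$\nu_0=\sup_{\lambda\geq0}\min\Big\{-\frac\lambda2,\ -1+\frac\lambda2\Big\}=-\frac12.\qquad\square$$

## References

[1] E. J. Balder, A general approach to lower semicontinuity and lower closure in optimal control theory, *SIAM J. Control Optim.*, **22** (1984), 570–598.

[2] A. Bressan, A multidimensional Lyapunov type theorem, *Studia Math.*, **106** (1993), 121–128.

[3] A. Bressan, F. Flores, Multivariable Aumann integrals and controlled wave equations, *J. Math. Anal. Appl.*, **189** (1995), 315–334.

[4] R. P. Boas, *Entire Functions*, Academic Press, New York (1954).

[5] C. Castaing, M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin (1977).

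[6] A. Cellina, F. Flores, Radially symmetric solutions of a class of problems of the calculus of variations without convexity assumptions, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **9** (1992), 465–478.

[7] F. Flores-Bazán, A. Jourani, G. Mastroeni, On the convexity of the value function for a class of nonconvex variational problems: existence and optimality conditions, *SIAM J. Control Optim.*, **52** (2014), 3673–3693.

[8] F. Flores-Bazán, G. Mastroeni, Strong duality in cone constrained nonconvex optimization: a general approach with applications to nonconvex variational problems, preprint (whose numbering we use); see also *SIAM J. Optim.*, **23** (2013), 153–169.

[9] F. Flores-Bazán, S. Perrotta, Nonconvex variational problems related to a hyperbolic equation, *SIAM J. Control Optim.*, **37** (1999), 1751–1766.

[10] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, L. A. Shepp, Existence of probability measures with given marginals, *Ann. Probab.*, **19** (1991), 1781–1797.

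[11] F. John, Non-admissible data for differential equations with constant coefficients, *Comm. Pure Appl. Math.*, **10** (1957), 391–398.

[12] J. F. C. Kingman, A. P. Robertson, On a theorem of Lyapunov, *J. London Math. Soc.*, **43** (1968), 347–351.

[13] G. Knowles, Lyapunov vector measures, *SIAM J. Control*, **13** (1975), 294–303.

[14] J. Lindenstrauss, A short proof of Liapounoff's convexity theorem, *J. Math. Mech.*, **15** (1966), 971–972.

[15] W. Rudin, *Functional Analysis*, second edition, McGraw-Hill, New York (1991).

[16] N. Sagara, Optimality conditions for nonconvex variational problems with integral constraints in Banach spaces, arXiv:1902.09533 (2019).
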